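# Blurred Bunching, Exact Elasticities: Three Groups Identify the Response to a Kink under Unknown Frictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bunching at a kink depends on an elasticity and on two unobserved distributions, those of ability and of optimizing frictions. We show that one cross-section with three groups identifies all three objects, with no parametric assumption on either distribution. The groups face the same schedule and differ by unknown shifts in log ability. Frictions are additive and independent, and their support, mean and shape are unknown. The required rank condition holds for every ability distribution outside a countable set of shifts, and without exception if the ability density is strictly log-concave. The elasticity is point identified exactly when the groups are spread at least as widely as the bunching interval. Two groups are not enough. When frictions are ordinary smooth and a non-collinearity condition holds, a minimum distance estimator with no smoothing parameter converges at the parametric rate. When frictions are Gaussian, no polynomial rate is attainable.

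## 1 Introduction

Policy design requires knowing how strongly people react to marginal incentives. Following Saez (2010), Chetty et al. (2011), and Kleven and Waseem (2013), a large literature measures this reaction by the mass of agents who locate at a threshold of a schedule.

At a kink, two obstacles separate that mass from an elasticity. First, the mass also depends on the distribution of ability. If that distribution is unrestricted, every positive elasticity fits the data (Blomquist and Newey, 2017; Blomquist et al., 2021). Second, the mass is not observed. Agents miss their targets, so the data show a hump where the model has a mass point.

Bertanha, McCallum, and Seegert (2023), henceforth BMS, address the first obstacle by writing bunching as a censored regression on covariates. Their methods require income net of frictions, and they show that the popular polynomial strategy does not recover it. They filter their own data by assuming a known support for frictions and a polynomial distribution function for income. They leave a general deconvolution theory as an open problem.

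This paper shows that covariates overcome both obstacles at once. It makes three contributions.

Our first contribution is an identification theorem. Suppose three groups differ by unknown shifts in log ability, and log income is observed with an independent additive friction. The shifts are always identified. Under a rank condition, so are the bunching masses and the entire distribution of frictions, on which we impose nothing. If income has a finite mean, each group's friction-free income distribution is identified too. The elasticity then follows from a difference of quantiles, provided the groups are far enough apart. The theorem allows for heterogeneous elasticities. It needs no tax reform and no continuous regressor, which matters because tax records often contain only indicator variables.

The idea is that a shift in ability is equivalent to a move of the kink. Once two groups are aligned, their friction-free distribution functions differ only between the two kink positions. Three groups give two such compactly supported differences, and the same friction blurs both. Two different signals with a common blur are enough to recover the blur.

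Our second contribution is to show that three is the smallest number of groups that works. We construct two-group economies with different elasticities and identical data, in which frictions are bounded and have mean zero. The same construction shows that the rank condition cannot be dropped.

Our third contribution concerns precision. Deconvolution is ill-posed even when the error distribution is known (Fan, 1991). Nevertheless, when the characteristic function of frictions decays at most polynomially, we prove that the elasticity satisfies a Lipschitz bound in the observed distribution functions. This yields a root-$n$ consistent estimator, and a confidence set with finite-sample coverage and length of order $n^{-1/2}$. Neither uses the rate of decay or any smoothness of the ability density. With Gaussian frictions the estimator remains consistent, but no estimator has a polynomial rate.

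Existing work either restricts one of the two distributions or settles for bounds. Pollinger (2023) and Song (2025) obtain point identification from analytic densities. Anagol et al. (2024) estimate a parametric model of frictions. Goff (2026) allows for general preferences and diffuse bunching, and derives bounds from shape restrictions. Huang (2026) derives minimax rates for small kinks when the mass point is observed exactly. BMS also report a deconvolution method in progress by Cattaneo et al. (2018), which we know only from their description. To our knowledge, no earlier result point identifies the elasticity from finitely many groups with both distributions nonparametric.

We borrow several ideas. Without frictions, our quantile formula is a version of identification from budget set variation (Blomquist and Newey, 2017) and of pairwise comparisons in censored regression (Honoré and Powell, 1994). The cross relation between two blurred signals, and the condition that their transforms have no common zero, come from blind channel identification (Xu et al., 1995). The use of Bezout identities to invert systems of convolutions is surveyed by Casey and Walnut (1994). Hausman et al. (2021) use a continuous regressor to remove unknown outcome error from a linear quantile regression. What is new here is that a kink generates the compactly supported signals, that their unknown alignment is always identified, and that the elasticity is a stable functional of the data.

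Section 2 presents the model. Section 3 studies identification, Section 4 studies estimation, and Section 5 concludes. All proofs are in Appendix A.

## 2 Utility Maximization with a Kink and Optimizing Frictions

### 2.1 Model Setup

Agents have iso-elastic quasi-linear utility, with log ability $n^*$ and elasticity $\varepsilon$. The log net-of-tax rate falls from $s_0$ to $s_1$ at a known kink. We measure log income relative to the kink, so the kink is at zero. Under the two linear schedules an agent would choose $y_0=n^*+\varepsilon s_0$ and $y_1=n^*+\varepsilon s_1$. Target income $y$ and observed income $\tilde y$ are

$$
y=\min\{y_0,\max\{0,y_1\}\},\qquad \tilde y=y+e, \tag{1}
$$

where $e$ is the friction. This is the model of BMS. The first equation also holds for general convex preferences (Goff, 2026, Lemma 1). The researcher observes $\tilde y$ and a group label $X\in\{1,2,3\}$.

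**Assumption 1.**

(i) $(y_0,y_1)=(U_0-a_X,\,U_1-a_X)$, where $a_1,a_2,a_3$ are distinct unknown constants, $U_1\le U_0$, and $(U_0,U_1)$ is independent of $X$.

(ii) The cumulative distribution functions (CDFs) $H_0$ and $H_1$ of $U_0$ and $U_1$ are absolutely continuous and strictly increasing on $\mathbb R$, and $b=H_1-H_0$ is everywhere positive.

(iii) The friction $e$ is independent of $(X,U_0,U_1)$. Its distribution $P$ is arbitrary.

Part (i) is the substantive restriction. It says that groups differ by a proportional shift in ability. It allows $\varepsilon$ to vary across agents and to be correlated with ability within groups.

We say there is a *common elasticity* when $\varepsilon$ is a positive constant. In that case we write $H=H_0$, and

$$
H_1(u)=H(u+\Delta),\qquad \Delta=\varepsilon(s_0-s_1).
$$

Here $\Delta$ is the length of the bunching interval, and part (ii) only asks that ability have a density and full support. The conditionally normal Tobit model of BMS is the case in which $H$ is normal and $e=0$. Assumption 1 also covers one population that faces three different kink locations, in the absence of income effects.

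### 2.2 Model Solution

Let $F_j$ be the CDF of $y$ in group $j$, and $\mu_j$ the corresponding distribution. By (1),

$$
F_j(v)=\begin{cases}H_0(v+a_j), & v<0,\\ H_1(v+a_j), & v\ge 0.\end{cases} \tag{2}
$$

The bunching mass is $B_j=b(a_j)$, and the observed CDF is the convolution $\tilde F_j=F_j*P$.

If $a_i<a_j$, then $\tilde F_i<\tilde F_j$ everywhere, so the data reveal the order of the groups. We label the groups accordingly and normalize the location of $(U_0,U_1)$ so that

$$
a_1<a_2=0<a_3 .
$$

Group 1 has the highest ability.

A *structure* is a list $S=(a_1,a_3,H_0,H_1,P)$ that satisfies Assumption 1. A feature of the true structure is *identified* if it is shared by every structure with the same $\tilde F_1,\tilde F_2,\tilde F_3$. Assumptions 2 and 3 below are imposed on the true structure only, not on its rivals.

### 2.3 Bunching and Differences Across Groups

Define the aligned CDFs $G_j(u)=F_j(u-a_j)$. Equation (2) gives $G_j(u)=H_0(u)+b(u)\,\mathbb I\{u\ge a_j\}$. Hence

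$$
b_-\equiv G_1-G_2=b\,\mathbb I_{[a_1,0)},\qquad b_+\equiv G_2-G_3=b\,\mathbb I_{[0,a_3)} . \tag{3}
$$

The ability distribution cancels outside a bounded interval. If the shifts were known, the data would deliver $b_-*P$ and $b_+*P$.

## 3 Identification

### 3.1 Identification from Three Groups

Define the entire functions $L_\pm(z)=\int b_\pm(u)\,\mathrm e^{zu}\,du$, and let $\phi_P$ be the characteristic function of $P$. Our rank condition is the following.

**Assumption 2.** $L_-$ and $L_+$ have no common zero in $\mathbb C$.

**Theorem 1.** *Suppose Assumption 1 holds.*

*(a) The shifts $a_1$ and $a_3$ are identified.*

*(b) Under Assumption 2, the friction distribution $P$, the function $b$ on $[a_1,a_3]$, and the bunching masses $B_1,B_2,B_3$ are identified.*

*(c) If in addition $\phi_P$ vanishes on no interval, then $F_1,F_2,F_3$ are identified.*

No location normalization on $e$ is needed, because the position of the kink is known.

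The condition in part (c) holds whenever income in levels has a finite mean. In that case $\mathbb E[\exp(e)]<\infty$, so $\phi_P$ is the continuous boundary value of a function holomorphic in a strip. By the reflection principle, it cannot vanish on an interval.

Part (a) is not immediate, since frictions may dominate both tails of observed income. The proof shows that a wrong alignment forces a rightward average and a leftward average of one distribution to coincide in both tails. That is impossible.

The next lemma shows that the rank condition is mild.

**Lemma 1.** *Suppose Assumption 1 holds.*

*(a) For every $H_0$, $H_1$ and $a_1$, Assumption 2 holds for all but countably many $a_3>0$.*

*(b) If $\log b$ is concave or convex on $[a_1,a_3]$ and is not affine there, then Assumption 2 holds and the three points $(a_j,\log B_j)$ are not collinear.*

*(c) With a common elasticity and a strictly log-concave ability density, part (b) applies for all values of the shifts.*

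Part (c) includes the normal and logistic distributions. Thus, if the conditionally normal Tobit model is true, Theorem 1 applies without the researcher having to assume normality or to filter the data.

We now turn to the elasticity. Let $p_1=\mathbb P(y\le 0\mid X=1)$ and $p_3=\mathbb P(y<0\mid X=3)$, and let $Q_\tau$ denote the $\tau$-th quantile.

**Corollary 1.** *Assume the conditions of Theorem 1(c). If $p_1<p_3$, then for every $\tau\in(p_1,p_3)$ the quantile response is identified by*

$$
Q_\tau(U_0)-Q_\tau(U_1)=a_3-a_1-\big[Q_\tau(y\mid X=1)-Q_\tau(y\mid X=3)\big]. \tag{4}
$$

*Among structures with a common elasticity, $\varepsilon$ is point identified if and only if $\Delta\le a_3-a_1$. Otherwise, its identified set is $\big((a_3-a_1)/(s_0-s_1),\,\infty\big)$.*

With a common elasticity, the left side of (4) equals $\varepsilon(s_0-s_1)$. The condition $p_1<p_3$ is then equivalent to $\Delta<a_3-a_1$. It says that some quantile of target income lies above the kink in group 1 and below the kink in group 3. Whether it holds is itself identified.

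With more than three groups, any triple that satisfies Assumption 2 identifies $P$. Under the condition of part (c), it then identifies every $F_j$, and (4) may be applied to the two extreme groups. If the groups are too close for point identification, Theorem 1 still supplies the friction-free distributions needed for the bounds of BMS.

### 3.2 Lack of Identification With Two Groups

Formula (4) involves only two groups. The third is needed to remove the frictions.

**Theorem 2.** *Let the number of groups be $J=2$ or $J=3$. There exist two structures that generate the same $\tilde F_1,\dots,\tilde F_J$ and have the following properties.*

*(i) They have different common elasticities and the same shifts, and in both $\Delta<a_J-a_1$.*

*(ii) Their frictions are bounded and continuously distributed, with mean zero and equal variances.*

*(iii) If $J=2$, then in both structures $\log b$ is strictly concave on $[a_1,a_2]$.*

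The case $J=2$ shows that a binary covariate is not enough, even with known shifts and the shape condition of Lemma 1(b). The case $J=3$ shows that Corollary 1 is false without Assumption 2.

## 4 Estimation and Inference

This section assumes a common elasticity.

### 4.1 Stability of the Elasticity

For $M>0$, let $\mathcal S_M$ be the set of common-elasticity structures, with groups in any order, that satisfy two bounds:

- The extreme shifts differ by at most $M$.
- In the middle group, each of the events $y\le -1/M$ and $y\ge 1/M$ has probability at least $1/M$.

Every common-elasticity structure belongs to $\mathcal S_M$ for large $M$. The class imposes no smoothness on the ability density and no restriction on frictions.

We mark the components of a rival structure $\bar S$ with bars, and measure its fit by

$$
d(\bar S,S)=\max_j\|\bar F_j*\bar P-\tilde F_j\|_\infty .
$$

**Assumption 3.** (i) $\mathbb E|e|<\infty$, and $|\phi_P(t)|\ge c(1+|t|)^{-\gamma}$ for some $c>0$, some $\gamma\ge0$ and all $t$. (ii) The three points $(a_j,\log B_j)$ are not collinear.

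Part (i) is ordinary smoothness. It covers Laplace, asymmetric Laplace and gamma frictions, their independent sums, and the case of no frictions. Part (ii) holds under the conditions of Lemma 1(b).

**Theorem 3.** *Suppose $S$ has a common elasticity, satisfies the conditions of Theorem 1(c), and has $\Delta<a_3-a_1$. Fix $M>0$.*

*(a) If $\bar S$ runs through a sequence in $\mathcal S_M$ with $d(\bar S,S)\to0$, then $\bar\varepsilon\to\varepsilon$.*

*(b) If $S$ also satisfies Assumption 3, there are $C<\infty$ and $\eta_0>0$ such that*

$$
|\bar\varepsilon-\varepsilon|\le C\,d(\bar S,S)\qquad\text{for all }\bar S\in\mathcal S_M\text{ with }d(\bar S,S)\le\eta_0 .
$$

The intuition is as follows. A rival that nearly fits the data may still be wrong at high frequencies, and so may misstate the bunching mass. But the elasticity is pinned down by the identity $G_1(u)=G_3(u+\Delta)$, which holds on a whole interval. That identity can be tested against a smooth function, which gives high frequencies little weight.

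### 4.2 Minimum Distance Estimation

Suppose we have independent random samples of size at least $n$ from each group, with empirical CDFs $\hat F_j$. Let

$$
\hat d(\bar S)=\max_j\|\bar F_j*\bar P-\hat F_j\|_\infty .
$$

Following the minimum distance principle of Wolfowitz (1957), let $\hat\varepsilon$ be the elasticity of any $\hat S\in\mathcal S_M$ that minimizes $\hat d$ up to $1/n$. For $\alpha\in(0,1)$, define the confidence set

$$
\mathcal C_n=\Big\{\bar\varepsilon:\ \bar S\in\mathcal S_M,\ \hat d(\bar S)\le\sqrt{\log(6/\alpha)/(2n)}\Big\}.
$$

**Corollary 2.** *Let $S\in\mathcal S_M$. For every $n$, the set $\mathcal C_n$ contains $\varepsilon$ with probability at least $1-\alpha$, whether or not $\varepsilon$ is identified. Under the conditions of Theorem 3(a), $\hat\varepsilon$ is consistent. Under those of Theorem 3(b),*

$$
\hat\varepsilon-\varepsilon=O_p(n^{-1/2})\qquad\text{and}\qquad \operatorname{diam}\mathcal C_n=O_p(n^{-1/2}).
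$$

This is the rate of the parametric Tobit estimator without frictions. Coverage is uniform over $\mathcal S_M$, whereas the constants in the rates depend on $S$ and $M$. An empty $\mathcal C_n$ rejects the hypothesis $S\in\mathcal S_M$ at level $\alpha$, so the model is testable.

### 4.3 Gaussian Frictions

Assumption 3(i) cannot be dropped from the rate result.

**Theorem 4.** *Suppose $S$ has a common elasticity, $\Delta<a_3-a_1$, a positive and continuously differentiable ability density, and $P=N(0,\sigma^2)$ with $\sigma>0$. There are constants $M$ and $C$, and structures $S_n\in\mathcal S_M$ with the same shifts and the same $P$ as $S$, such that*

$$
\varepsilon_n-\varepsilon\ge n^{-C/\log\log n}\qquad\text{for large }n,
$$

*while the total variation distance between the distributions of samples of $n$ observations per group under $S_n$ and $S$ tends to zero.*

Hence no estimator converges at a polynomial rate under both $S$ and $S_n$, even if the friction distribution and the shifts are known.

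## 5 Conclusion

Bunching estimators have relied on one functional form to extrapolate the ability distribution and on another to remove frictions. Three groups that differ by shifts in ability make both unnecessary, and two groups do not. With ordinary smooth frictions, dropping both functional forms costs nothing in the rate of convergence.

The results have limits. Groups must share the distribution of residual ability and elasticities. Frictions must be independent of target income, which excludes frictions that affect only bunchers. Our estimator is defined by a non-convex, infinite-dimensional minimization, and we provide neither an algorithm nor a limit distribution for it. Each of these deserves further work.

## A Appendix

Equalities between integrable functions hold almost everywhere.

### A.1 Auxiliary Lemmas

**Lemma A.1.** *Let $\mu$ and $P$ be probability measures, and let $\kappa$ and $\rho$ be integrable with compact support. If $P*(\mu*\kappa+\rho)=0$, then $\mu*\kappa+\rho=0$.*

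**Proof.** Since $\phi_P\neq0$ near the origin, the Fourier transforms satisfy $\phi_\mu\hat\kappa+\hat\rho=0$ on a real neighborhood of zero. Both $\hat\kappa$ and $\hat\rho$ are entire. If $\kappa=0$, it follows that $\rho=0$.

Otherwise, $-\hat\rho/\hat\kappa$ is meromorphic and bounded on a punctured real neighborhood of zero, so it is holomorphic at zero. A characteristic function that agrees near zero with a holomorphic function extends holomorphically to a strip containing the real line (Lukacs, 1970, Theorem 7.1.1). By the identity theorem, $\phi_\mu\hat\kappa+\hat\rho=0$ on all of $\mathbb R$. $\square$

**Lemma A.2.** *Let $\mu$ be a probability measure. Let $\kappa_+,\kappa_-\ge0$ be integrable, with supports in $[0,\infty)$ and $(-\infty,0]$ respectively. If $\mu*\kappa_+=\mu*\kappa_-$ outside $[T_-,T_+]$, then this common function has integral zero over $(T_+,\infty)$ or over $(-\infty,T_-)$.*

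**Proof.** Suppose both integrals are positive. Then $c_\pm=\int\kappa_\pm>0$. Take independent random variables $Z\sim\mu$ and $Z_\pm$ with densities $\kappa_\pm/c_\pm$, so that $Z_-<0<Z_+$ almost surely. For $t\ge T_+$,

$$
c_+\,\mathbb P(Z+Z_+>t)=c_-\,\mathbb P(Z+Z_->t).
$$

Both sides are positive at $t=T_+$, so $c_+\le c_-$. The left tail gives $c_+\ge c_-$ in the same way.

Thus $c_+=c_-$, and $\mathbb P(Z+Z_-\le t<Z+Z_+)=0$ for all $t\ge T_+$. Taking the union over rational $t\ge T_+$ gives $\mathbb P(Z+Z_+>T_+)=0$, a contradiction. $\square$

**Lemma A.3.** *If $g$ is absolutely continuous on $[0,\ell]$, then as $|z|\to\infty$ in $\mathbb C$,*

$$
z\int_0^\ell g(u)\,\mathrm e^{zu}\,du=g(\ell)\,\mathrm e^{z\ell}-g(0)+o\big(1+|\mathrm e^{z\ell}|\big).
$$

**Proof.** Integration by parts leaves the remainder $-\int_0^\ell g'(u)\mathrm e^{zu}du$. Write $g'=g_1+g_2$, with $g_1$ continuously differentiable and $\|g_2\|_1$ arbitrarily small. The term with $g_1$ is $O((1+|\mathrm e^{z\ell}|)/|z|)$ by another integration by parts. The term with $g_2$ is at most $\|g_2\|_1(1+|\mathrm e^{z\ell}|)$. $\square$

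### A.2 Identification from Three Groups - Proof of Theorem 1

We prove uniqueness within a larger class of rivals, which is needed for Theorem 3. A *candidate* consists of numbers $\bar a_1\le0\le\bar a_3$, CDFs $\bar F_j$ with distributions $\bar\mu_j$, and a probability measure $\bar P$, such that:

- **(C1)** The functions $\bar b_-=\bar F_1(\cdot-\bar a_1)-\bar F_2$ and $\bar b_+=\bar F_2-\bar F_3(\cdot-\bar a_3)$ are nonnegative, and vanish outside $[\bar a_1,0]$ and $[0,\bar a_3]$ respectively.
- **(C2)** $\bar\mu_2$ gives positive mass to both $(-\infty,0)$ and $(0,\infty)$.

By (3), every structure defines a candidate. A candidate *matches* if $\bar F_j*\bar P=\tilde F_j$ for all $j$.

**The cross relation.** A *contrast* is a function $W=F_i(\cdot-c)-F_j(\cdot-c')$. We write $\bar W$ for the same expression, with the same constants, formed from $\bar F_i$ and $\bar F_j$. Both are integrable, by (3), (C1), and the identity $\int|F(u)-F(u-c)|\,du=|c|$ for any CDF $F$. For any two contrasts $V$ and $W$,

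$$
P*(W*\bar V-V*\bar W)=(W*P-\bar W*\bar P)*\bar V-(V*P-\bar V*\bar P)*\bar W. \tag{A.1}
$$

The right side is zero if the candidate matches.

Let $r_j=\bar a_j-a_j$ for $j=1,3$. Let $D_r=\mathbb I_{[0,\infty)}-\mathbb I_{[r,\infty)}$, so that $F_2-F_2(\cdot-r)=\mu_2*D_r$. The function $D_r$ has the sign of $r$ and is supported between $0$ and $r$.

First form contrasts with the candidate's shifts:

$$
\begin{aligned}
V_-&=F_1(\cdot-\bar a_1)-F_2=b_-(\cdot-r_1)-\mu_2*D_{r_1},\\
V_+&=F_2-F_3(\cdot-\bar a_3)=b_+(\cdot-r_3)+\mu_2*D_{r_3}.
\end{aligned}
$$

Here $\bar V_\pm=\bar b_\pm$. For some compactly supported $\rho$,

$$
V_+*\bar b_--V_-*\bar b_+=\mu_2*\big(D_{r_3}*\bar b_-+D_{r_1}*\bar b_+\big)+\rho. \tag{A.2}
$$

Next form contrasts with the true shifts, $W_-=F_1(\cdot-a_1)-F_2=b_-$ and $W_+=F_2-F_3(\cdot-a_3)=b_+$. The same calculation gives

$$
\bar W_+*b_--\bar W_-*b_+=\bar\mu_2*\big(D_{-r_3}*b_-+D_{-r_1}*b_+\big)+\bar\rho, \tag{A.3}
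$$

where $\bar\rho=\bar b_+(\cdot+r_3)*b_--\bar b_-(\cdot+r_1)*b_+$.

For the rest of this subsection the candidate matches. By (A.1) and Lemma A.1, both (A.2) and (A.3) are then zero.

**Part (a).** We first check that neither $\bar b_-$ nor $\bar b_+$ is zero. If $\bar b_-=0$, then $P*V_-=0$, so $V_-=0$ by Lemma A.1. Then $\mu_2*D_{r_1}$ has compact support. Since $F_2$ is strictly increasing, this forces $r_1=0$. But then $b_-=V_-=0$, which is false. The argument for $\bar b_+$ is the same.

Suppose $(r_1,r_3)\ne(0,0)$. There are three cases.

*Case I: $r_1r_3\ge0$.* The function $D_{r_3}*\bar b_-+D_{r_1}*\bar b_+$ is nonzero and has one sign. Since $\mu_2$ has full support, its convolution with $\mu_2$ does not have compact support. This contradicts the vanishing of (A.2).

*Case II: $r_1>0>r_3$.* Set $\kappa_+=D_{r_1}*\bar b_+$ and $\kappa_-=-D_{r_3}*\bar b_-$. These are nonzero and nonnegative, with supports in $[0,\infty)$ and $(-\infty,0]$. By (A.2), $\mu_2*\kappa_+=\mu_2*\kappa_-$ outside a compact interval. Both tails have positive integral because $\mu_2$ has full support. This contradicts Lemma A.2.

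*Case III: $r_1<0<r_3$.* Set

$$
\kappa_+=D_{-r_1}*b_+,\qquad \kappa_-=-D_{-r_3}*b_-,\qquad T_+=a_3-r_1,\qquad T_-=a_1-r_3 .
$$

The function $\kappa_+$ is positive on $(0,T_+)$ and zero elsewhere, and $\kappa_-$ is positive on $(T_-,0)$ and zero elsewhere. The two terms of $\bar\rho$ are supported in $[T_-,a_3]$ and $[a_1,T_+]$. By (A.3), $\bar\mu_2*\kappa_+=\bar\mu_2*\kappa_-$ outside $[T_-,T_+]$. By (C2), $\bar\mu_2*\kappa_+$ has positive integral over $(T_+,\infty)$, and $\bar\mu_2*\kappa_-$ has positive integral over $(-\infty,T_-)$. This contradicts Lemma A.2.

Therefore $\bar a_1=a_1$ and $\bar a_3=a_3$.

**Part (b).** Equation (A.2) now reads $b_+*\bar b_-=b_-*\bar b_+$. Let $\bar L_\pm$ be the transforms of $\bar b_\pm$. Then

$$
R\equiv\bar L_+/L_+=\bar L_-/L_-
$$

as meromorphic functions. By Assumption 2, $R$ is entire.

The derivative of $\bar b_+$ is a signed measure on $[0,a_3]$ with total variation at most 2. Hence $|z\bar L_+(z)|\le2(1+|\mathrm e^{za_3}|)$. By Lemma A.3,

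$$
zL_+(z)=B_3\mathrm e^{za_3}-B_2+o\big(1+|\mathrm e^{za_3}|\big).
$$

Consider the square centered at the origin with half-side $(2m+1)\pi/a_3$, for a large integer $m$. On its horizontal sides, $\mathrm e^{za_3}$ is real and negative. On its vertical sides, one of the two main terms dominates. So $|zL_+(z)|\ge c(1+|\mathrm e^{za_3}|)$ on the boundary, with $c>0$ independent of $m$. By the maximum principle $R$ is bounded, and by Liouville's theorem it is constant.

Integrating $b_+*P=\bar b_+*\bar P$ gives $R(0)=1$. Thus $\bar b_\pm=b_\pm$. Since $b$ is continuous in every structure, this identifies $b$ on $[a_1,a_3]$, and with it each $B_j=b(a_j)$.

Finally, $L_+(it)\phi_P(t)=L_+(it)\phi_{\bar P}(t)$ for real $t$. The zeros of $L_+$ are isolated, so $\bar P=P$.

**Part (c).** We have $\phi_{\mu_j}\phi_P=\phi_{\bar\mu_j}\phi_P$. So $\phi_{\mu_j}=\phi_{\bar\mu_j}$ on a dense set, and by continuity everywhere. $\square$

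### A.3 The Rank Condition - Proof of Lemma 1

**Part (a).** The function $L_-$ does not depend on $a_3$ and has countably many zeros. For each zero $z$, the map $a_3\mapsto\int_0^{a_3}b(u)\mathrm e^{zu}du$ has a nonvanishing derivative. Its zeros are therefore isolated, and hence countable.

**Part (b).** We use a classical argument of Pólya (1918). Let $g$ be positive, continuous, nondecreasing and nonconstant on $[0,\ell]$. For real $\omega\ne0$,

$$
\Big|\omega\int_0^\ell g(u)\mathrm e^{i\omega u}du\Big|\ \ge\ g(\ell)-g(0)-\Big|\int_0^\ell \mathrm e^{i\omega u}dg(u)\Big|\ >\ 0 .
$$

The last inequality is strict because $dg$ is a nonzero measure without atoms. The integral is also nonzero at $\omega=0$. Reflection covers nonincreasing $g$.

Now let $z=x+i\omega$ and $g(u)=b(u)\mathrm e^{xu}$. It suffices to show that $g$ is monotone and nonconstant on $[a_1,0]$ or on $[0,a_3]$. Suppose $\log g$ is concave.

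- If its right derivative at zero is negative, then $g$ is strictly decreasing on $[0,a_3]$.
- Otherwise $g$ is nondecreasing on $[a_1,0]$. If it is constant there, then it is nonincreasing on $[0,a_3]$, and nonconstant on $[0,a_3]$ because $\log g$ is not affine.

The convex case is symmetric. Finally, a concave or convex function is affine on an interval if its graph has collinear points at both endpoints and one interior point. This gives the second claim.

**Part (c).** Let $f$ be the density of $U_0$. Then

$$
(\log b)'(u)=\frac{f(u+\Delta)-f(u)}{b(u)}=\mathbb E\big[(\log f)'(U_0)\mid u\le U_0\le u+\Delta\big].
$$

This is strictly decreasing in $u$, because $(\log f)'$ is. $\square$

### A.4 The Identified Set - Proof of Corollary 1

By (2), $p_1=H_1(a_1)$ and $p_3=H_0(a_3)$. For $\tau\in(p_1,p_3)$,

$$
Q_\tau(y\mid X=1)=Q_\tau(U_1)-a_1,\qquad Q_\tau(y\mid X=3)=Q_\tau(U_0)-a_3 .
$$

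This gives (4). Theorem 1 identifies $p_1$, $p_3$ and the right side of (4).

With a common elasticity, $p_1-p_3=H(a_1+\Delta)-H(a_3)$ has the sign of $\Delta-(a_3-a_1)$, so that sign is identified. If it is negative, (4) gives $\Delta$. If it is zero, then $\Delta=a_3-a_1$.

If it is positive, take any $\bar\Delta>a_3-a_1$. Set $\bar H=H$ on $(-\infty,a_3]$ and $\bar H(u+\bar\Delta)=H(u+\Delta)$ for $u\ge a_1$, and interpolate linearly on $[a_3,a_1+\bar\Delta]$. This defines a structure with the same $F_1,F_2,F_3$. $\square$

### A.5 Lack of Identification - Proof of Theorem 2

In this proof we drop the normalization $a_2=0$ and take $a_j=j-1$. Let

$$
\ell=J-1,\qquad \Delta=\ell-\tfrac12,\qquad q(u)=20+10u-u^2/2 .
$$

**Two kernels.** On $[0,1]$ define $\nu(u)=q(u+\Delta)-q(u)=\Delta(10-u-\Delta/2)$. Let $\theta=\nu(1)/\nu(0)$, which lies in $(1/2,1)$.

For $\bar\Delta\in(\Delta,\ell)$, define $\bar\nu(u)=q(u+\bar\Delta)-q(u)+g(u)$ on $[0,1]$. The function $g$ is smooth, vanishes on $[0,1/2]$, and is chosen so that

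$$
\bar\nu(1)=\theta\,\bar\nu(0),\qquad \int_0^1u^i\bar\nu(u)\,du=\int_0^1u^i\nu(u)\,du\quad(i=0,1,2).
$$

These are four linearly independent linear conditions on $g$, with right sides of order $\bar\Delta-\Delta$. We can therefore choose $g$ so that $\bar\nu\to\nu$ in $C^2[0,1]$ as $\bar\Delta\to\Delta$.

Fix $\bar\Delta$ close enough to $\Delta$ that $\bar\nu>0$, $|\bar\nu'|\le2$ and $(\log\bar\nu)''<0$. The kernel $\nu$ also has these properties. Extend both kernels by zero outside $[0,1]$. Let $N=\int\nu$, and let $\xi$ and $\sigma^2$ be the common mean and variance of the densities $\nu/N$ and $\bar\nu/N$.

**A common factor.** Define a continuous function $w$ as follows:

- On $[-1,\ell]$, $w(u)=q(u+\xi)+\sigma^2/2$.
- For $u<-1$, $w(u)=w(-1)\mathrm e^{u+1}$.
- For $u>\ell$, $w'(u)=7\theta^{u-\ell}$.

Then $w$ increases strictly from $0$ to a finite limit $w_\infty$, and $w'\ge7$ on $(-1,\ell)$.

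**The structures.** Let $A=\nu*w/N$. This function is strictly increasing and equals $q$ on $[0,\ell]$. It satisfies $A'(u)\ge7\theta^u$ for $u\ge0$.

Define $\beta(u)=\theta^i\nu(u-i)$ for $u\in[i,i+1)$ and $i=0,1,2,\dots$. It is continuous on $[0,\infty)$ by the choice of $\theta$. Moreover, $|\beta'(u)|\le2\theta^{u-1}\le4\theta^u$. So $A+\beta$ increases strictly to $w_\infty$ on $[0,\infty)$. Set

$$
H(u)=\frac{A(u)}{w_\infty}\quad(u\le\ell),\qquad H(u+\Delta)=\frac{A(u)+\beta(u)}{w_\infty}\quad(u\ge0).
$$

The two definitions agree where they overlap. Indeed, for $u\in[0,\ell-\Delta]\subset[0,1/2]$, we have $A(u)+\beta(u)=q(u+\Delta)=A(u+\Delta)$. Thus $H$ is an absolutely continuous and strictly increasing CDF. Its aligned CDFs are

$$
G_j=\nu*\Lambda_j,\qquad \Lambda_j(du)=\frac1{w_\infty}\Big(\frac{w(u)}{N}\,du+\sum_{i\ge a_j}\theta^i\,\delta_i(du)\Big),
$$

where $\delta_i$ is the point mass at the integer $i$.

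Repeat the construction with $(\bar\nu,\bar\Delta)$ in place of $(\nu,\Delta)$. The objects $N$, $\xi$, $\sigma^2$, $\theta$ and $w$ do not change, so $\bar G_j=\bar\nu*\Lambda_j$.

Let $P$ have density $\bar\nu(\cdot+\xi)/N$, and let $\bar P$ have density $\nu(\cdot+\xi)/N$. Then

$$
G_j*P=N^{-1}(\nu*\bar\nu*\Lambda_j)(\cdot+\xi)=\bar G_j*\bar P\qquad\text{for all }j .
$$

So the two structures generate the same data. Properties (i) and (ii) hold by construction. Property (iii) holds because $b=\nu/w_\infty$ and $\bar b=\bar\nu/w_\infty$ on $[0,1]$. $\square$

### A.6 Stability of the Elasticity - Proof of Theorem 3

Let $\mathcal A$ be the set of finite sums of distributional derivatives of finite complex measures on $\mathbb R$. It is a commutative algebra under convolution, with unit $\delta_0$. We write $\partial$ for the derivative.

We use two classical results for a half-plane. The corona theorem (Carleson, 1962) says that if $f_1,f_2$ are bounded and holomorphic with $\inf(|f_1|+|f_2|)>0$, then $g_1f_1+g_2f_2=1$ for some bounded holomorphic $g_1,g_2$. The Paley–Wiener theorem says that every function in the Hardy space $H^2(\operatorname{Re}z<1)$ equals $\int_0^\infty h(u)\mathrm e^{zu}du$ for some $h$ with $\mathrm e^{u}h(u)\in L^2$.

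**Lemma A.4.** *Under Assumptions 1–3, $P$ is invertible in $\mathcal A$. Moreover, the equation*

$$
c_-*b_-+c_+*b_+=\delta_0 \tag{A.4}
$$

*has two solutions in $\mathcal A$ with one-sided supports:*

- *$(c^R_-,c^R_+)$, with supports in $[-a_1,\infty)$ and $[0,\infty)$;*
- *$(c^L_-,c^L_+)$, with supports in $(-\infty,0]$ and $(-\infty,-a_3]$.*

**Proof.** By Assumption 3(i), $\phi_P$ has a bounded derivative. So for a large integer $l$, the function $(1+t^2)^{-l}/\phi_P(t)$ and its derivative are in $L^2$. It is therefore the Fourier transform of some $h$ with $(1+|u|)h\in L^2$, which implies $h\in L^1$. The inverse of $P$ is $(1-\partial^2)^lh$.

On $\operatorname{Re}z\le1$, define

$$
f_-(z)=(2-z)\,\mathrm e^{-za_1}L_-(z),\qquad f_+(z)=(2-z)\,L_+(z).
$$

By Lemma A.3, as $|z|\to\infty$ in this half-plane,

$$
f_-(z)=B_1-B_2\mathrm e^{-za_1}+o(1),\qquad f_+(z)=B_2-B_3\mathrm e^{za_3}+o(1).
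$$

Both functions are thus bounded. With $x=\operatorname{Re}z$, the moduli of the main terms sum to at least

$$
|B_1-B_2\mathrm e^{-xa_1}|+|B_2-B_3\mathrm e^{xa_3}| .
$$

This expression is continuous on $[-\infty,1]$ and equals $B_1+B_2$ at $-\infty$. It vanishes only if the points $(a_j,\log B_j)$ lie on a line of slope $-x$, which Assumption 3(ii) excludes. So $|f_-|+|f_+|$ is bounded away from zero for large $|z|$. Assumption 2 gives the same on compact sets.

The corona theorem provides bounded holomorphic $g_\pm$ with $g_-f_-+g_+f_+=1$. The functions $g_\pm(z)/(2-z)$ are in $H^2(\operatorname{Re}z<1)$. They are therefore transforms of functions $h_\pm\in L^1(0,\infty)$. Set

$$
c_-^R=(2+\partial)^2h_-(\cdot+a_1),\qquad c_+^R=(2+\partial)^2h_+ .
$$

Taking transforms on the imaginary axis verifies (A.4). Reflecting $u\mapsto-u$ and repeating the argument gives $c^L_\pm$. $\square$

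To prove the theorem, let $\bar S$ run through any sequence in $\mathcal S_M$ with $\eta=d(\bar S,S)\to0$. We suppress the sequence index, and all limits and orders of magnitude refer to this sequence. We show that $\bar\Delta\to\Delta$, and that $\bar\Delta-\Delta=O(\eta)$ under Assumption 3. Since the sequence is arbitrary, this proves both parts.

**Step 1: Convergence.** Because $\tilde F_1(0)<\tilde F_2(0)<\tilde F_3(0)$, the groups in $\bar S$ eventually have the true order.

By the definition of $\mathcal S_M$,

$$
\bar P\big((t,\infty)\big)\le M\big(1-\tilde F_2(t)+\eta\big),
$$

and a similar bound holds in the left tail. So the sequence $\bar P$ is tight. Since $y=\tilde y-e$, each sequence $\bar\mu_j$ is tight too. The shifts $\bar a_j$ are bounded.

Any subsequential limit of $(\bar a_1,\bar a_3,\bar\mu_1,\bar\mu_2,\bar\mu_3,\bar P)$ is a matching candidate. Condition (C1) passes to the limit at continuity points, (C2) follows from the bounds that define $\mathcal S_M$, and convolution is weakly continuous. By Section A.2, the limit equals the truth. Hence $r_1,r_3\to0$, and $\bar\mu_j\to\mu_j$ weakly.

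**Step 2: A smooth moment controls the elasticity.** Consider the contrast

$$
W_0=F_1(\cdot-a_1)-F_3(\cdot+\Delta-a_3).
$$

By (2), it vanishes on the nonempty interval $I=(a_1,a_3-\Delta)$. For $u\in I$, equation (2) also gives

$$
\bar W_0(u)=\bar H(u+\Delta+r_3+t)-\bar H(u+\Delta+r_3),\qquad t\equiv\bar\Delta-\Delta+r_1-r_3 .
$$

Fix a nonnegative $\chi\in C_c^\infty(I)$ that equals one on some interval $[u_0-3h,u_0+3h]$ with $h>0$. Then

$$
\int\chi\,\bar W_0=\int_0^t\!\int\chi(x-\Delta-r_3-s)\,d\bar H(x)\,ds .
$$

The inner integral is nonnegative. When $|s|\le h$ and $|r_3|\le h$, it is at least $\bar H(u_0+\Delta+h)-\bar H(u_0+\Delta-h)$. This lower bound has a positive limit, because for $x<a_3$ we eventually have $\bar H(x)=\bar F_3(x-\bar a_3)$, which tends to $H(x)$. So for some $c>0$, eventually

$$
\Big|\int\chi\,\bar W_0\Big|\ \ge\ c\min\{|t|,h\}. \tag{A.5}
$$

By Step 1, $\int\chi\bar W_0\to\int\chi W_0=0$. Therefore $t\to0$, which proves part (a).

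For part (b), it remains to show that $r_1$, $r_3$ and $\int\chi\bar W_0$ are all $O(\eta)$.

**Step 3: The approximate cross relation.** For two sequences of distributions, write $T\approx T'$ if

$$
T-T'=\sum_{i\le l}\partial^ig_i\qquad\text{with }l\text{ fixed and }\|g_i\|_\infty=O(\eta).
$$

This relation is preserved by sums and by convolution with a fixed element of $\mathcal A$. It implies that $T-T'$, applied to any fixed test function, is $O(\eta)$.

For a fixed contrast $W$, we have $\|W*P-\bar W*\bar P\|_\infty\le2\eta$. Also, $\|\bar W\|_1$ is bounded, because the shifts $\bar a_j$ are. So the right side of (A.1) is $O(\eta)$ in the supremum norm. Convolving with the inverse of $P$ gives

$$
W_i*\bar W_j\approx W_j*\bar W_i,\qquad i,j\in\{-,+,0\}, \tag{A.6}
$$

where $W_\pm=b_\pm$. Only the true $P$ has been inverted, so no condition on $\bar P$ is needed.

**Step 4: The shifts.** By (A.6), the left side of (A.3) is $\approx0$. The term $\bar\rho$ is supported in a fixed interval $[-T,T]$. Apply (A.3) to a test function $\psi$ supported outside that interval. By Step 1,

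$$
r_3\Big(\int\psi\,(\mu_2*b_-)+o(1)\Big)+r_1\Big(\int\psi\,(\mu_2*b_+)+o(1)\Big)=O(\eta).
$$

The functions $\mu_2*b_-$ and $\mu_2*b_+$ are everywhere positive. By Lemma A.2, neither is a positive multiple of the other outside $[-T,T]$, so they are linearly independent there. We can therefore choose two test functions for which the limiting $2\times2$ matrix of coefficients is nonsingular. It follows that $|r_1|+|r_3|=O(\eta)$.

Next, $\|\bar W_--\bar b_-\|_1=|r_1|$ and $\|\bar W_+-\bar b_+\|_1=|r_3|$. A function with $L^1$ norm $O(\eta)$ is the derivative of one with supremum norm $O(\eta)$. Hence

$$
\bar W_\pm\approx\bar b_\pm . \tag{A.7}
$$

**Step 5: The moment.** Split $W_0=W^L+W^R$, with supports in $(-\infty,a_1]$ and $[a_3-\Delta,\infty)$. Define fixed elements of $\mathcal A$ by

$$
\lambda_\pm=W^L*c_\pm^L+W^R*c_\pm^R .
$$

By Lemma A.4,

$$
W_0=\lambda_-*b_-+\lambda_+*b_+ ,
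$$

and the sets $\operatorname{supp}\lambda_-+[a_1,0]$ and $\operatorname{supp}\lambda_++[0,a_3]$ do not meet $I$.

Let $\Gamma=\lambda_-*\bar W_-+\lambda_+*\bar W_+$. For $j\in\{-,+\}$, two applications of (A.6) give

$$
b_j*\Gamma\ \approx\ (\lambda_-*b_-+\lambda_+*b_+)*\bar W_j\ =\ W_0*\bar W_j\ \approx\ b_j*\bar W_0 .
$$

Convolve with $c_j^R$ and sum over $j$. By (A.4), $\Gamma\approx\bar W_0$. Combining this with (A.7),

$$
\bar W_0\approx\lambda_-*\bar b_-+\lambda_+*\bar b_+ .
$$

The functions $\bar b_-$ and $\bar b_+$ are supported in $[\bar a_1,0]$ and $[0,\bar a_3]$, and $\bar a_j\to a_j$. So the right side eventually vanishes on a neighborhood of the support of $\chi$. Hence $\int\chi\bar W_0=O(\eta)$.

By (A.5), $t=O(\eta)$. By Step 4, $\bar\Delta-\Delta=O(\eta)$. $\square$

### A.7 Minimum Distance Estimation - Proof of Corollary 2

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives $\mathbb P(\|\hat F_j-\tilde F_j\|_\infty>x)\le2\exp(-2nx^2)$ for each group. Hence

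$$
\mathbb P\big(\hat d(S)>x\big)\le6\exp(-2nx^2).
$$

This proves the coverage claim and shows that $\hat d(S)=O_p(n^{-1/2})$.

By the triangle inequality, $d(\hat S,S)\le2\hat d(S)+1/n$. Likewise, every $\bar S$ that enters $\mathcal C_n$ satisfies $d(\bar S,S)\le\hat d(S)+\sqrt{\log(6/\alpha)/(2n)}$. Theorem 3 gives the remaining claims, in outer probability if measurability fails. $\square$

### A.8 Gaussian Frictions - Proof of Theorem 4

We use the standard device of matching moments. Let $\bar\Delta=\Delta+\delta<a_3-a_1$ for a small $\delta>0$. Set $g(u)=H(u+\bar\Delta)-H(u+\Delta)$. Both $g$ and $g'$ are $O(\delta)$ on $[a_1,a_3]$.

Define a continuous function $\zeta_0$ that is zero outside $[a_1,a_3+1]$, is linear on $[a_1,a_1+\bar\Delta]$ and on $[a_3,a_3+1]$, and satisfies

$$
\zeta_0(u+\bar\Delta)=\zeta_0(u)-g(u),\qquad u\in[a_1,a_3-\bar\Delta]. \tag{A.8}
$$

The recursion takes a bounded number of steps, so $\|\zeta_0'\|_\infty=O(\delta)$.

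Let $\pi_0,\pi_1,\dots$ be the orthonormal Legendre polynomials on $E=[a_3+1,a_3+2]$. For some constant $C_0$, we have $|\pi_i|\le C_0^{\,i+1}$ on $[a_1,a_3+2]$. For an integer $m\ge1$, define $\zeta$ by $\zeta(a_1)=0$ and

$$
\zeta'=\zeta_0'-\mathbb I_E\sum_{i<m}\Big(\int\zeta_0'\,\pi_i\Big)\pi_i .
$$

Then $\zeta'$ is orthogonal to all polynomials of degree less than $m$. In particular $\int\zeta'=0$, so $\zeta$ is supported in $[a_1,a_3+2]$. It equals $\zeta_0$ to the left of $E$. Also, $\|\zeta'\|_\infty\le C_1^m\delta$ for some $C_1\ge1$ that depends on neither $m$ nor $\delta$. Take $\delta=(2C_1)^{-m}$, so that $\|\zeta'\|_\infty\le2^{-m}$.

Set

$$
\bar H(u)=H(u)+\zeta(u)\quad(u\le a_3),\qquad \bar H(u+\bar\Delta)=H(u+\Delta)+\zeta(u)\quad(u\ge a_1).
$$

By (A.8), the two definitions agree where they overlap. The density of $H$ is bounded away from zero on compact sets, so $\bar H$ is a strictly increasing CDF for large $m$. The resulting structure has $\bar G_j=G_j+\zeta$ for every $j$, and it lies in a fixed $\mathcal S_M$.

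Let $\varphi$ be the $N(0,\sigma^2)$ density, and let $T=\max\{|a_1|,a_3+2\}$. In each group, the observed densities differ by $\zeta'*\varphi$. The $m$-th Hermite polynomial has second moment $m!$ under the standard normal distribution, so $\|\varphi^{(m)}\|_1\le\sigma^{-m}\sqrt{m!}$. Taylor's formula and the vanishing moments of $\zeta'$ give, for large $m$,

$$
\|\zeta'*\varphi\|_1\le\|\zeta'\|_1\,\frac{T^m\,\|\varphi^{(m)}\|_1}{m!}\le\frac{(T/\sigma)^m}{\sqrt{m!}} .
$$

Take $m=\lceil3\log n/\log\log n\rceil$. The right side is then $n^{-3/2+o(1)}$. The total variation distance between the two sample distributions is at most $3n$ times this quantity, so it tends to zero. Meanwhile, for some constant $C$ and all large $n$,

$$
\varepsilon_n-\varepsilon=\frac{(2C_1)^{-m}}{s_0-s_1}\ge n^{-C/\log\log n}.\qquad\square
$$
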